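\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Sch}{\mathsf{S}}
\newcommand{\ctr}{\mathsf{c}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lip}[1]{\|#1\|_{\mathrm{Lip}}}
\newcommand{\Ext}{\textup{\textsf{GlobalExtension}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\ex}{ex}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}

\title{Efficient Lipschitz Extension beyond Hilbert Space:\\ Ball's Theorem in Nearly Linear Time}
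\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ball's extension theorem, as completed by Naor, Peres, Schramm and Sheffield, extends every Lipschitz map from a subset of $\ell_p$ into $\ell_q$, $1<q\le2\le p<\infty$, at a cost independent of the dimensions. The proof is by duality and gives no efficient way to evaluate the extension. We construct an extension by a variational formula and evaluate it by a deterministic multiplicative weights algorithm. The Lipschitz constant grows by at most $(1+\eps)\sqrt{(p-1)/(q-1)}$. For fixed $p$, $q$ and precision, the runtime is nearly linear in the size of the data. Queries are processed independently, yet all answers approximate one globally Lipschitz map. We also obtain dimension-free extensions in polynomial time from the Schatten classes with fixed $p\ge2$, into every $2$-uniformly convex normed space, and into $\ell_1$. This yields efficient Lipschitz regression between these spaces.
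\end{abstract}

\section{Introduction}

\paragraph{Regression.}
A Lipschitz regression method first corrects the observed labels until they satisfy a Lipschitz condition, and then extends the corrected sample to new inputs. Gottlieb, Kontorovich and Krauthgamer \cite{GKK} made both steps efficient for real labels. Zaichyk, Biess, Kontorovich and Makarychev \cite{ZBKM} did so for maps between Euclidean spaces. They rely on Kirszbraun's theorem \cite{Kir}, and point out that it fails for other norms.

\paragraph{Extension beyond Hilbert space.}
There is a well-known substitute. By the work of Ball \cite{Ball} and of Naor, Peres, Schramm and Sheffield \cite{NPSS}, a Lipschitz map from a subset of a $2$-smooth space into a $2$-convex space extends with a bounded loss. For $\ell_p\to\ell_q$ with $1<q\le2\le p<\infty$, their bound on the loss is $24\sqrt{(p-1)/(q-1)}$. For no other $p,q\in(1,\infty)$ is the loss bounded \cite{Naor01}, \cite[Section 3]{NPSS}.

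\paragraph{Motivation and contribution.}
We ask whether this extension can be computed. If all test points are known in advance, their labels solve a convex program. A predictor, however, must be defined everywhere, and the convex program on a net of the input space has exponential size.

Adding test points to the sample one at a time does not help, because a single point may already raise the Lipschitz constant. For example, the normalized rows of a large Hadamard matrix are unit vectors in $\ell_p$ at mutual distance $2^{1-1/p}$. Map them isometrically onto a Euclidean simplex. Extending to the origin then costs a factor close to $2^{1/2-1/p}$. So the guarantee obtained by iterating one-point extensions deteriorates exponentially.

Our contribution is an efficient algorithm for a global extension. We define its value at $x$ as the center of a distribution on the labels that minimizes a convex energy. One term of the energy is a supremum over the points of the input space, and outside Hilbert space this is a nonconcave maximization. Two observations make it tractable.
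\begin{enumerate}
\item The supremum may be taken over any larger translation-invariant family of \emph{virtual points} with the same smoothness. This changes the extension but not the bound on its Lipschitz constant, so the relaxation never has to be rounded. For $\ell_p$ we use random vectors, and for even Schatten norms we use pseudo-expectations. In both cases the problem becomes concave once one scalar is fixed.
\item The formula commutes with translations, so it passes to quotient spaces. Together with real interpolation, this reaches the remaining Schatten norms.
\end{enumerate}

\paragraph{Related work.}
For $n$ samples of a Euclidean map $\R^a\to\R^b$, the one-point algorithm of \cite{ZBKM} takes time $O(na+nb\log n/\eps^2)$. Its guarantee compares the test point with the sample, but not with other test points. Constructive global versions of Kirszbraun's theorem are due to Bauschke and Wang \cite{BW} and to Azagra, Le Gruyer and Mudarra \cite{ALM}. For finite samples the latter formula is a proximal map \cite{MFS}, hence a quadratic program. These formulas depend on the inner product.

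Our energy is modeled on \cite{ALM}, on Lasry--Lions regularization \cite{LL}, and on the paraconvex envelopes that Azagra and Mudarra \cite{AM} use to extend jets. The last of these apply beyond Hilbert space, but they optimize over an infinite-dimensional class of functions.

For $\ell_p^a\to\ell_q^b$ with $p>2$, the efficient constructions known to us lose a factor that grows with the sample size or the dimensions. Passing to Euclidean norms loses $a^{1/2-1/p}b^{1/q-1/2}$, and the argument of Johnson and Lindenstrauss \cite{JL} loses $O(\sqrt{\log n})$ when $q=2$. The random partition bounds of \cite{LN} also grow with $n$ or with the dimension.

On the existence side, Mendel and Naor \cite{MN} extended Ball's method to metric targets, and the endpoint $q=1$ was settled recently. Naor \cite{Naor26} bounds the loss by $O(\sqrt{p\log p})$ for all $1\le q\le 2$ and suggests that $O(\sqrt p)$ should hold. The preprint \cite{OAI} proves that $\ell_1$ has metric Markov cotype $2$.

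\paragraph{Main results.}
Theorem~\ref{thm:main} takes $n$ samples of an $L$-Lipschitz map $\ell_p^a\to\ell_q^b$, $1<q\le2\le p<\infty$, and gives an extension to all of $\ell_p^a$ with Lipschitz constant at most
\[
(1+\eps)\sqrt{\frac{p-1}{q-1}}\;L .
\]
For fixed $p,q,\eps$ and evaluation precision, it is evaluated in time $O(n(a+b)\log n\log^2(2a))$. Up to logarithms, this is the dependence on the input size achieved in \cite{ZBKM} for one Euclidean point. To our knowledge, for $p>2$ no polynomial-time algorithm was known with any loss independent of $n,a,b$. The removal of the factor $24$ is a by-product.

Theorem~\ref{thm:general} allows any $2$-convex target. For subspaces of quotients of $\ell_p^a$ it gives a runtime polynomial in all parameters, including $p$. For $d\times d$ matrices with the Schatten $p$-norm the runtime depends on the dimension as $d^{O(p)}$. Theorem~\ref{thm:l1} covers all $1\le q\le2$ in polynomial time with loss $O(\sqrt p)$. Corollary~\ref{cor:reg} is the application to regression.

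\section{Formal setup}

\paragraph{Smoothness and convexity.}
All spaces are real and finite-dimensional. A function $\phi$ on a normed space $X$ is \emph{$S$-smooth} if $t\mapsto\phi(u+th)-S^2t^2\|h\|^2$ is concave for all $u,h\in X$. In that case, for $0<t<1$ and $\tau=t/(1-t)$,
\begin{equation}\label{eq:smooth}
(1-t)\phi(u-\tau h)+t\phi(u+h)\le\phi(u)+S^2\tau\|h\|^2 .
\end{equation}
The space $X$ is \emph{$2$-smooth} with constant $S$ if $\|\cdot\|^2$ is $S$-smooth. A space $Y$ is \emph{$2$-convex} with constant $K$ if $t\mapsto\|y+th\|^2-K^{-2}t^2\|h\|^2$ is convex for all $y,h\in Y$.

We write $\Sch_p^d$ for the $d\times d$ matrices, normed by the $\ell_p$ norm of the singular values. By \cite{BCL}, $\ell_p$ and $\Sch_p$ are $2$-smooth with $S=\sqrt{p-1}$ for $p\ge2$, while $\ell_q$ and $\Sch_q$ are $2$-convex with $K=1/\sqrt{q-1}$ for $1<q\le2$.

\paragraph{Ball's theorem.}
For such $X$ and $Y$, every Lipschitz map $f$ from a subset of $X$ to $Y$ has an extension with constant at most $24SK\lip f$ \cite[Theorem 2.4]{NPSS}. Our proofs do not use this theorem.

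\paragraph{Learning problem.}
The sample is $(x_i,y_i)_{i\in[n]}\subset X\times Y$, with $n\ge2$ and distinct $x_i$. The empirical risk of $F:X\to Y$ is $\hat R_n(F)=\frac1n\sum_i\|F(x_i)-y_i\|$. We put $d(x)=\min_i\|x-x_i\|$.

We count real arithmetic operations, including powers, exponentials and logarithms, and treat the singular value decomposition as a polynomial-time primitive. A general target is $\R^b$ with a norm satisfying $b^{-1}\|y\|_2\le\|y\|\le b\|y\|_2$, given by an oracle for its value and a subgradient.

\section{Learning algorithm}

\paragraph{Overview.}
Section~\ref{sec:ext} constructs the extension and reduces its evaluation to an oracle, which is built in Appendix~\ref{sec:oracle}. Section~\ref{sec:smooth} adds the training step. The standard optimization results we use are stated in Appendix~\ref{sec:tools}.

\subsection{Approximate Lipschitz extension}\label{sec:ext}

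\paragraph{Problem statement.}
We are given a sample and numbers $L>0$, $\kappa\ge0$ with
\begin{equation}\label{eq:data}
\|y_i-y_j\|^2\le L^2\bigl(\|x_i-x_j\|^2+\kappa^2\bigr)\qquad(i,j\in[n]).
\end{equation}
The main case is $\kappa=0$; the slack is needed for the proof of Theorem~\ref{thm:l1}. If $Y$ is $2$-convex with constant $K$, an \emph{$M$-extension} is a map $F:X\to Y$ with
\[
\lip F\le ML\qquad\text{and}\qquad\|F(x_i)-y_i\|\le2KL\kappa\quad(i\in[n]).
\]
To \emph{evaluate} $F$ is to return, for given $x\in X$ and $\delta\in(0,\frac12]$, a point within distance $\delta L(d(x)+\kappa)$ of $F(x)$. The map $F$ may depend on the sample, on $L,\kappa$, and on a parameter $\eps\in(0,\frac12]$. It does not depend on $x$ or $\delta$. All algorithms below are deterministic.

\begin{theorem}\label{thm:main}
Let $X=\ell_p^a$ and $Y=\ell_q^b$ with $1<q\le2\le p<\infty$, and let $K=1/\sqrt{q-1}$. There is an $M$-extension with $M=(1+\eps)\sqrt{(p-1)/(q-1)}$ that can be evaluated in time
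\[
n(a+b)\log n\,\log^2(2a)\cdot\Bigl(\frac K{\eps\delta}\Bigr)^{O(p)} .
\]
\end{theorem}

\begin{theorem}\label{thm:general}
Let $2\le p<\infty$, and let $Y$ be any $b$-dimensional $2$-convex space with constant $K$.
\begin{enumerate}
\item[(i)] If $X$ is a given subspace of a quotient of $\ell_p^a$, there is an $M$-extension with $M=(1+\eps)\sqrt{p-1}\,K$ that can be evaluated in time $n\log n\cdot\poly(a,b,p,K,1/\eps,1/\delta)$.
\item[(ii)] If $X=\Sch_p^d$ with $d\ge2$, there is an $M$-extension with $M=30\sqrt p\,K$ that can be evaluated in time $n\log n\cdot d^{O(p)}\poly(b,K,1/\eps,1/\delta)$. If $p$ is an even integer, one may take $M=(1+\eps)\sqrt{p-1}\,K$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:l1}
Let $1\le q\le2\le p<\infty$. Every $L$-Lipschitz map from $n$ points of $\ell_p^a$ to $\ell_q^b$ has an extension with Lipschitz constant at most $C\sqrt p\,L$ that can be evaluated in time $\poly(n,a,b,p,1/\delta)$. Here $C$ is an absolute constant. The same holds for points of $\Sch_p^d$, in time $d^{O(p)}\poly(n,b,1/\delta)$.
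\end{theorem}

\paragraph{Analysis.}
We treat quotients from the start. Let $X=(\R^a,\|\cdot\|)$ with $a^{-1/2}\|u\|_2\le\|u\|\le\|u\|_2$, let $N\subset X$ be a subspace, and suppose that the sample lies in $X/N$. On a first reading one may take $N=0$. Put
\[
\lambda=1+\eps,\qquad A=\bigcup_i(x_i+N),\qquad f(\xi)=\frac{y_i}{L\sqrt\lambda}\quad\text{for }\xi\in x_i+N .
\]
By \eqref{eq:data},
\begin{equation}\label{eq:f}
\lambda\|f(\xi)-f(\xi')\|^2\le\|\xi-\xi'\|^2+\kappa^2\qquad(\xi,\xi'\in A).
\end{equation}

A \emph{virtual point} is a convex function $\rho:X\to[0,\infty)$ such that
\begin{equation}\label{eq:virtual}
|\rho(u)-\rho(v)|\le\|u-v\|\le\rho(u)+\rho(v)\qquad(u,v\in X).
\end{equation}
The model is the distance to a point of a normed space containing $X$. A family $\Z$ of virtual points is \emph{$S$-admissible} if
\begin{itemize}
\item it contains $\|\cdot\|$;
\item it is closed under translations $\rho\mapsto\rho(\cdot+h)$ and dilations $\rho\mapsto c\rho(\cdot/c)$, $c>0$;
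\item $\rho^2$ is $S$-smooth for every $\rho\in\Z$.
\end{itemize}
Fix such a family.

\paragraph{The extension formula.}
An \emph{atom} is a pair $\omega=(\xi,u)\in A\times X$. A \emph{plan} is a finitely supported probability distribution $\mu$ on atoms. For $x\in X$, $\rho\in\Z$ and $y\in Y$, define the loss and the energy by
\begin{align*}
\ell_x(\omega;\rho,y)&=\|x+u-\xi\|^2+\rho(u)^2-\lambda\rho(0)^2-\tfrac12\|y-f(\xi)\|^2,\\
\En_x(\mu)&=\sup_{\rho\in\Z,\ y\in Y}\E_\mu\,\ell_x(\omega;\rho,y).
\end{align*}
Thus $\En_x=\Delta_x+\Sigma-\frac12V$, where
\begin{gather*}
\Delta_x(\mu)=\E_\mu\|x+u-\xi\|^2,\qquad
\Sigma(\mu)=\sup_{\rho\in\Z}\bigl[\E_\mu\rho(u)^2-\lambda\rho(0)^2\bigr],\\
V(\mu)=\min_{y\in Y}\E_\mu\|y-f(\xi)\|^2 .
\end{gather*}
The term $\Sigma$ is finite by \eqref{eq:virtual}, since $\lambda>1$. By $2$-convexity, the minimum in $V$ is attained at a unique point, the \emph{center} $\ctr(\mu)$, and
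\begin{equation}\label{eq:center}
\E_\mu\|y-f(\xi)\|^2\ge V(\mu)+K^{-2}\|y-\ctr(\mu)\|^2\qquad(y\in Y).
\end{equation}

Fix $\xi_0\in A$, and test with $\rho=\|\cdot+x-\xi_0\|$ and $y=f(\xi_0)$. Since $\|x+u-\xi\|^2+\|x+u-\xi_0\|^2\ge\frac12\|\xi-\xi_0\|^2$, inequality \eqref{eq:f} gives
\begin{equation}\label{eq:lower}
\En_x(\mu)\ge-\lambda\|x-\xi_0\|^2-\kappa^2/2 .
\end{equation}
So the \emph{excess} $\ex_x(\mu)=\En_x(\mu)-\inf\En_x$ is finite. The next lemma compares two queries by letting their plans exchange a little mass.

\begin{lemma}\label{lem:exchange}
For all $x,x'\in X$, plans $\mu,\mu'$ and $0<t<1$,
\[
\frac{t(1-t)}{K^2}\|\ctr(\mu)-\ctr(\mu')\|^2\le\ex_x(\mu)+\ex_{x'}(\mu')+\frac t{1-t}\cdot\frac{1+\lambda}2\,S^2\|x-x'\|^2 .
\]
\end{lemma}

\begin{proof}
Let $h=(x'-x)/2$ and $\tau=t/(1-t)$. Write $\mu_{+v}$ for the image of $\mu$ under $(\xi,u)\mapsto(\xi,u+v)$. Consider the plans
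\[
\nu=(1-t)\,\mu_{-\tau h}+t\,\mu'_{+h},\qquad \nu'=(1-t)\,\mu'_{+\tau h}+t\,\mu_{-h}.
\]

An atom of $\mu$, with $w=x+u-\xi$, contributes $(1-t)\|w-\tau h\|^2+t\|w+h\|^2$ to $\Delta_x(\nu)+\Delta_{x'}(\nu')$. An atom of $\mu'$ contributes the same expression with $w=x'+u-\xi$ and with $-h$ in place of $h$. By \eqref{eq:smooth},
\begin{equation}\label{eq:e1}
\Delta_x(\nu)+\Delta_{x'}(\nu')\le\Delta_x(\mu)+\Delta_{x'}(\mu')+2S^2\tau\|h\|^2 .
\end{equation}

Since $\Z$ is closed under translations, $\E_\mu\rho(u+v)^2\le\Sigma(\mu)+\lambda\rho(v)^2$ for all $\rho\in\Z$ and $v\in X$, and likewise for $\mu'$. Hence
\[
\E_\nu\rho(u)^2\le(1-t)\Sigma(\mu)+t\Sigma(\mu')+\lambda\bigl[(1-t)\rho(-\tau h)^2+t\rho(h)^2\bigr].
\]
The bracket is at most $\rho(0)^2+S^2\tau\|h\|^2$ by \eqref{eq:smooth}. Treating $\nu'$ in the same way, we get
\begin{equation}\label{eq:e2}
\Sigma(\nu)+\Sigma(\nu')\le\Sigma(\mu)+\Sigma(\mu')+2\lambda S^2\tau\|h\|^2 .
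\end{equation}

Shifts do not affect the labels. By \eqref{eq:center}, the triangle inequality, and $(1-t)s_1^2+ts_2^2\ge t(1-t)(s_1+s_2)^2$,
\begin{equation}\label{eq:e3}
V(\nu)+V(\nu')\ge V(\mu)+V(\mu')+2K^{-2}t(1-t)\|\ctr(\mu)-\ctr(\mu')\|^2 .
\end{equation}
Substituting \eqref{eq:e1}--\eqref{eq:e3} into $\ex_x(\nu)+\ex_{x'}(\nu')\ge0$ proves the lemma.
\end{proof}

Take $x=x'$ and $t=\frac12$. The lemma shows that the centers of all minimizing sequences for $\En_x$ converge to a common point. We call this point $F_0(x)$. Passing to the limit in $\mu'$ gives
\begin{equation}\label{eq:stable}
\|\ctr(\mu)-F_0(x)\|^2\le4K^2\ex_x(\mu)\qquad\text{for every plan }\mu .
\end{equation}

\begin{proposition}\label{prop:formula}
The map $F=L\sqrt\lambda\,F_0$ is well defined on $X/N$, and is an $M$-extension with $M=(1+\eps)SK$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:exchange} to minimizing sequences at $x$ and $x'$, pass to the limit, divide by $t$, and let $t\to0$. This gives $\lip{F_0}\le\sqrt{(1+\lambda)/2}\,SK$, so $\lip F\le\lambda SKL$ on $X$.

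For $x=\xi_0\in A$, the plan concentrated at $(\xi_0,0)$ has energy $0$ and center $f(\xi_0)$. By \eqref{eq:lower} its excess is at most $\kappa^2/2$. So \eqref{eq:stable} gives $\|F(x_i)-y_i\|\le\sqrt{2\lambda}\,KL\kappa\le2KL\kappa$.

For $v\in N$, the bijection $(\xi,u)\mapsto(\xi+v,u)$ carries $\En_x$ to $\En_{x+v}$ and preserves centers. Hence $F(x+v)=F(x)$, and $F$ has the same Lipschitz bound on $X/N$.
\end{proof}

\paragraph{Localization.}
Fix a query $x$. We run the algorithm in one of two modes.
\begin{itemize}
\item \emph{Mode I}, for $X=\ell_p^a$ and $N=0$. Let $\xi^\circ$ be a nearest sample point to $x$. Put $\alpha=1$ and $r_0=p$.
\item \emph{Mode II}, in general. Let $\xi^\circ$ be a point of $A$ nearest to $x$ in the Euclidean norm. Put $\alpha=\sqrt a$ and $r_0=2$.
\end{itemize}
In both modes, $d^\circ:=\max(\|x-\xi^\circ\|,\kappa)\le\alpha(d(x)+\kappa)$. If $d^\circ=0$, then $F_0(x)=f(\xi^\circ)$. Otherwise we translate $X$ and $Y$ and divide all lengths by $d^\circ$. The formula commutes with these operations, so we may assume
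\begin{equation}\label{eq:normal}
x=0,\qquad\|\xi^\circ\|\le1,\qquad\kappa\le1,\qquad f(\xi^\circ)=0 .
\end{equation}
We now omit the subscript $x$. The \emph{size} of an atom is $s(\omega)=\|u-\xi\|^2+\|u-\xi^\circ\|^2$. By \eqref{eq:f},
\begin{equation}\label{eq:size}
\tfrac12\|f(\xi)\|^2\le s(\omega)/\lambda+\tfrac12 .
\end{equation}

\begin{lemma}\label{lem:response}
Let $\E_\mu s\le\sigma^2$ with $\sigma\ge1$. If $\E_\mu\rho(u)^2\ge\lambda\rho(0)^2$, then $\rho(0)\le5\sigma/\eps$. If $\E_\mu\|y-f(\xi)\|^2\le\E_\mu\|f(\xi)\|^2$, then $\|y\|\le5\sigma/\eps$. In particular, the supremum defining $\En(\mu)$ may be restricted to $\rho(0),\|y\|\le5\sigma/\eps$.
\end{lemma}

\begin{proof}
We have $(\E\|u\|^2)^{1/2}\le\sigma+1\le2\sigma$. So the first hypothesis and \eqref{eq:virtual} give $\sqrt\lambda\,\rho(0)\le\rho(0)+2\sigma$, and $2/(\sqrt\lambda-1)\le5/\eps$. The second hypothesis and \eqref{eq:size} give $\|y\|\le2(\E\|f(\xi)\|^2)^{1/2}\le2\sqrt3\,\sigma$. A choice that violates its hypothesis is beaten by $\rho=\|\cdot\|$ or by $y=0$, respectively.
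\end{proof}

\begin{lemma}\label{lem:local}
Let $R=200/\eps^3$. The infimum of $\En$ is unchanged if plans are restricted to atoms of size at most $R^2$. Such atoms satisfy $\|\xi\|,\|u\|\le2R$.
\end{lemma}

\begin{proof}
The atom $\omega^\circ=(\xi^\circ,0)$ has size at most $2$, and the plan concentrated on it has energy at most $1$. So it suffices to consider plans with $\En(\mu)\le1$. Test with $\rho=\|\cdot-\xi^\circ\|$ and $y=0$. By \eqref{eq:size} and $1-1/\lambda\ge\eps/2$, we get $\En(\mu)\ge\frac\eps2\E_\mu s-\frac52$. Hence $\E_\mu s\le7/\eps\le(3/\eps)^2$.

Let $\mu'$ be obtained from $\mu$ by replacing every atom of size greater than $R^2$ with $\omega^\circ$. Then $\E_{\mu'}s\le(3/\eps)^2$. By Lemma~\ref{lem:response}, $\En(\mu')$ is a supremum over pairs with $\rho(0),\|y\|\le B_0:=15/\eps^2$.

Fix such a pair and a replaced atom $\omega$ of size $s$. By \eqref{eq:virtual}, $\rho(u)\ge\|u\|-B_0\ge\|u-\xi^\circ\|-2B_0$. By \eqref{eq:size}, $\|f(\xi)\|\le2\sqrt s$. Therefore
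\[
\rho(u)^2\ge\|u-\xi^\circ\|^2-4B_0\sqrt s,\qquad
\tfrac12\|y-f(\xi)\|^2\le s/\lambda+\tfrac12+2B_0\sqrt s+\tfrac12B_0^2 .
\]
Also $\ell(\omega^\circ;\rho,y)\le1+B_0^2-\lambda\rho(0)^2$. It follows that
\[
\ell(\omega;\rho,y)-\ell(\omega^\circ;\rho,y)\ge\tfrac\eps2s-6B_0\sqrt s-3B_0^2\ge0,
\]
because $\sqrt s\ge13B_0/\eps$. Thus $\En(\mu')\le\En(\mu)$. The last assertion is the triangle inequality.
\end{proof}

\paragraph{The oracle and the algorithm.}
The algorithm accesses $\Z$ only through the following problem.

\begin{problem}\label{prob:oracle}
The input consists of $B\ge1$, $\gamma\in(0,\frac12)$, a probability vector $(w_i)_{i\in[n]}$ and points $u_i\in X$ with $\|u_i\|\le B$. Put $\Gamma(\rho)=\sum_iw_i\rho(u_i)^2-\lambda\rho(0)^2$. Find $\rho\in\Z$ such that
\[
\Gamma(\rho)\ge\sup\{\Gamma(\rho'):\rho'\in\Z,\ \rho'(0)\le B\}-\gamma .
\]
Report $\rho(0)$, and the value and gradient of $\rho^2$ at each $u_i$.
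\end{problem}

\begin{lemma}[Proved in Appendix~\ref{sec:oracle}]\label{lem:oracle}\leavevmode
\begin{enumerate}
\item[(a)] For $p\ge2$, the space $\ell_p^a$ has a $\sqrt{p-1}$-admissible family for which Problem~\ref{prob:oracle} can be solved in time $na\log^2(2a)(B/\gamma)^{O(p)}$, and also in time $n\poly(a,p,B/\gamma)$.
\item[(b)] For even $p$ and $m\ge2$, the space of symmetric matrices in $\Sch_p^m$ has a $\sqrt{p-1}$-admissible family for which it can be solved in time $n\,m^{O(p)}\poly(B/\gamma)$.
\end{enumerate}
\end{lemma}

We keep one movable atom for each sample point, confined to a set $C_i$.
\begin{itemize}
\item In Mode I, $C_i=\{x_i\}\times\{u:\|u\|\le2R\}$ if $\|x_i\|\le2R$, and $C_i$ is empty otherwise.
\item In Mode II, $C_i=\{(\xi,u)\in(x_i+N)\times X:\|(\xi,u)\|_2\le3\alpha R\}$.
\end{itemize}
Each nonempty $C_i$ is an $\ell_{r_0}$ ball in an affine subspace. Together these sets contain all atoms of size at most $R^2$, and all their atoms have size at most $\sigma^2$, where $\sigma=10\alpha R$. Set
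\[
B=\frac{5\sigma}\eps,\qquad\gamma=\Bigl(\frac\delta{10\alpha K}\Bigr)^2,\qquad
T=\Bigl\lceil\Bigl(\frac{30B^2}\gamma\Bigr)^{r_0}\ln(3n)\Bigr\rceil,\qquad
\eta=\frac{\sqrt{8(\ln n)/T}}{10B^2}.
\]

\begin{algorithm}
\caption{\Ext}
\begin{algorithmic}[1]
\Require a sample satisfying \eqref{eq:data}, parameters $\eps,\delta$, and a query $x$
\State find $\xi^\circ$; \textbf{if} $d^\circ=0$, \textbf{return} its label; otherwise normalize as in \eqref{eq:normal}
\State discard every $i$ with $C_i=\emptyset$; let $w$ be uniform, and let $\omega_i=(\xi_i,u_i)$ be the center of the ball $C_i$
\For{$t=1$ to $T$}
\State let $\mu_t$ be the plan that gives mass $w_i$ to $\omega_i$
\State let $\rho_t$ solve Problem~\ref{prob:oracle}; \textbf{if} $\Gamma(\rho_t)<0$, replace it by $\|\cdot\|$
\State find $y^{(t)}$ with $\E_{\mu_t}\|y^{(t)}-f(\xi)\|^2\le V(\mu_t)+\gamma$; \textbf{if} $0$ is better, replace it by $0$ \label{line:y}
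\State let $\ell_t=\ell(\,\cdot\,;\rho_t,y^{(t)})$; multiply each $w_i$ by $e^{-\eta\ell_t(\omega_i)}$ and normalize
\State update each $\omega_i\in C_i$ by the online algorithm of Theorem~\ref{thm:online}, with loss $\ell_t$
\EndFor
\State \textbf{return} $\frac1T\sum_ty^{(t)}$, converted back to the original units
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:alg}
\Ext\ evaluates the map $F$ of Proposition~\ref{prop:formula}.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:response}, we have $\rho_t(0),\|y^{(t)}\|\le B$ and
\begin{equation}\label{eq:best}
\En(\mu_t)\le\E_{\mu_t}\ell_t+2\gamma .
\end{equation}
On each $C_i$ the label is constant, so $\ell_t$ is convex there. On $C_i$ we also have $\|u-\xi\|\le\sigma$, $\rho_t(u)\le2B$ and $\|y^{(t)}-f(\xi)\|\le2B$. Hence $|\ell_t|\le5B^2$, and the derivative of $\ell_t$ in a direction $(\dot\xi,\dot u)$ is at most $5B(\|\dot\xi\|+\|\dot u\|)$.

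By Theorem~\ref{thm:online}, the average regret of each $\omega_i$ is at most $15B^2T^{-1/r_0}\le\gamma/2$. By Theorem~\ref{thm:hedge}, the average regret of $w$ is at most $\gamma/2$. So for every plan $\mu$ supported on $\bigcup_iC_i$,
\[
\frac1T\sum_t\E_{\mu_t}\ell_t\le\gamma+\min_i\min_{\omega\in C_i}\frac1T\sum_t\ell_t(\omega)
\le\gamma+\frac1T\sum_t\E_\mu\ell_t\le\gamma+\En(\mu).
\]
Together with \eqref{eq:best} and Lemma~\ref{lem:local}, this gives $\frac1T\sum_t\ex(\mu_t)\le3\gamma$.

By \eqref{eq:center}, $\|y^{(t)}-\ctr(\mu_t)\|\le K\sqrt\gamma$. By \eqref{eq:stable} and Cauchy--Schwarz,
\[
\Bigl\|\frac1T\sum_ty^{(t)}-F_0(0)\Bigr\|\le K\sqrt\gamma+2K\sqrt{3\gamma}\le\frac\delta{2\alpha}.
\]
Returning to the original units multiplies the error by $L\sqrt\lambda\,d^\circ\le2\alpha L(d(x)+\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the family of Lemma~\ref{lem:oracle}(a), its first runtime bound, and Mode I. Then $B/\gamma=\poly(K/\eps\delta)$, so there are $(K/\eps\delta)^{O(p)}\log n$ rounds.

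To implement line~\ref{line:y}, run Theorem~\ref{thm:online} on the $\ell_q$ ball of radius $B$ with the fixed loss $y\mapsto\E_{\mu_t}\|y-f(\xi)\|^2$, and average the iterates. The ball contains $\ctr(\mu_t)$ by Lemma~\ref{lem:response}. This takes $O(K^2B^4/\gamma^2)$ steps of cost $O(nb)$. The other updates cost $O(n(a+b))$ per round. Propositions~\ref{prop:formula} and~\ref{prop:alg} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Use Mode II, which has $\poly(a,K,1/\eps,1/\delta)\log n$ rounds. Implement line~\ref{line:y} as before, but on the Euclidean ball of radius $bB$.

Part (i) follows from the second bound in Lemma~\ref{lem:oracle}(a): extend on the quotient and restrict to the subspace. For even $p$, part (ii) follows from Lemma~\ref{lem:oracle}(b) and the isometric embedding
\begin{equation}\label{eq:sym}
u\mapsto2^{-1/p}\begin{pmatrix}0&u\\u^\top&0\end{pmatrix}.
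\end{equation}

For general $p$ we use a discrete form of real interpolation \cite{BL}. Let $r$ be the least even integer with $r\ge p+1$. Let $J=\lceil\log_2d\rceil$ and $\tau_j=2^{-j}$ for $0\le j\le J$. Put $\beta_j=\tau_j^{p-r}$, and define $\alpha_j\ge0$ by $\sum_{i=j}^J\alpha_i=\tau_j^{p-2}$. For a $d\times d$ matrix $u$, let
\begin{equation}\label{eq:interp}
|u|^2=\min_{v_0,\dots,v_J}\ \sum_j\alpha_j\|v_j\|_{\Sch_2}^2+\Bigl(\sum_j\beta_j\|u-v_j\|_{\Sch_r}^r\Bigr)^{2/r}.
\end{equation}
We claim that
\begin{equation}\label{eq:equiv}
\|u\|_{\Sch_p}\le7|u|\le14\|u\|_{\Sch_p}.
\end{equation}
We may assume that $u$ is diagonal with nonnegative entries.

Suppose that $\|u\|_{\Sch_p}=1$. Let $v_j$ keep the entries that are at least $\tau_j$. An entry $s$ contributes at most $s^p$ to the first sum in \eqref{eq:interp}, and at most $s^p\sum_{\tau_j>s}(s/\tau_j)^{r-p}\le2s^p$ to the second. So $|u|\le2$.

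Conversely, suppose that $|u|=1$. Passing to the diagonal contracts Schatten norms, so the minimizing $v_j$ may be taken diagonal. Consider an entry $s\ge2\tau_J$ of $u$, and let $j_0$ be least with $\tau_{j_0}\le s/2$. There are two cases.
\begin{itemize}
\item For some $j\ge j_0$, the corresponding entry of $u-v_j$ is at least $s/2$. Then it contributes at least $(s/2)^p$ to the second sum.
\item Otherwise the corresponding entries of all $v_j$ with $j\ge j_0$ exceed $s/2$. They contribute at least $\tau_{j_0}^{p-2}(s/2)^2$ to the first sum.
\end{itemize}
Both sums are at most $1$, which forces $s\le2$. Hence $\tau_{j_0}\ge s/4$, and in both cases the contribution is at least $(s/4)^p$. The entries below $2\tau_J$ satisfy $\sum(s/4)^p\le1$. So $\|u\|_{\Sch_p}\le4\cdot3^{1/p}\le7$, which proves \eqref{eq:equiv}.

Let $X'$ be the $\ell_2$-sum of the Euclidean space of tuples $(v_j)$ and the symmetric matrices in $\Sch_r^m$, where $m=2(J+1)d$. View a tuple of matrices as an element of the second summand by forming a block diagonal matrix and applying \eqref{eq:sym} with exponent $r$. Then $|u|$ is the norm of $\bigl(0,(\beta_j^{1/r}u)_j\bigr)$ in $X'/N$, where $N$ consists of all elements
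\[
\bigl((\alpha_j^{1/2}v_j)_j,\ (-\beta_j^{1/r}v_j)_j\bigr).
\]

Let $\Z_1,\Z_2$ be the families of Lemma~\ref{lem:oracle} for the two summands. The functions $(v,w)\mapsto(\rho_1(v)^2+\rho_2(w)^2)^{1/2}$ with $\rho_i\in\Z_i$ form a $\sqrt{r-1}$-admissible family for $X'$. For this family $\Gamma$ is additive, so the oracle consists of two separate calls with accuracy $\gamma/2$.

Apply Propositions~\ref{prop:formula} and~\ref{prop:alg} to the norm $7|\cdot|$, with $\eps=\frac12$ and precision $\delta/14$. By \eqref{eq:equiv} and $r-1\le2p$, the loss is at most $21\sqrt{r-1}\,K\le30\sqrt p\,K$. Finally, $m^{O(r)}=d^{O(p)}$.
\end{proof}

For the last theorem we pass to a Euclidean snowflake of the labels and undo it after extending. We owe this idea to the recent work on the endpoint $q=1$ \cite{Naor26,OAI}. The constant stays linear in $M$ because the error $2KL\kappa$ on the sample does not involve $M$.

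\begin{proof}[Proof of Theorem~\ref{thm:l1}]
Assume $L=1$ and put $\beta=2/q\in[1,2]$. By Schoenberg's theorem \cite{Sch}, the metric $|s-t|^{q/2}$ on $\R$ embeds isometrically into Hilbert space. So, by factoring a Gram matrix for each $k\in[b]$, we find $g_{ik}\in\R^n$ with $\|g_{ik}-g_{jk}\|_2^\beta=|y_{ik}-y_{jk}|$. Let $g_i=(g_{ik})_k\in\R^{nb}$. Define $\pi:\R^{nb}\to\R^b$ by
\[
\pi(h)_k=\min_i\bigl(y_{ik}+4\|h_k-g_{ik}\|_2^\beta\bigr).
\]
Then $\pi(g_j)=y_j$. We claim that
\begin{equation}\label{eq:pi}
\|\pi(h)-\pi(h')\|_q\le64\,t^{\beta-1}\|h-h'\|_2\qquad\text{if }\|h-g_j\|_2,\ \|h'-g_j\|_2\le t .
\end{equation}

Fix $k$. Write $D_i=\|h_k-g_{ik}\|_2$ and $e_k=\|h_k-g_{jk}\|_2+\|h'_k-g_{jk}\|_2$. An index $i$ attaining $\pi(h)_k$ satisfies
\[
4D_i^\beta\le4D_j^\beta+(D_i+D_j)^\beta\le6D_j^\beta+2D_i^\beta,
\]
so $D_i\le3D_j$. Thus $h_k$ and $h_k'$ both lie within $4e_k$ of $g_{ik}$. The mean value theorem gives $\pi(h')_k-\pi(h)_k\le32e_k^{\beta-1}\|h_k-h'_k\|_2$, and the same bound holds with $h,h'$ exchanged. Since $(\beta-1)q=2-q$ and $\|(e_k)_k\|_2\le2t$, H\"older's inequality yields \eqref{eq:pi}.

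For every $\kappa>0$,
\[
\|g_i-g_j\|_2^2\le\|x_i-x_j\|^q\le\kappa^{q-2}\bigl(\|x_i-x_j\|^2+\kappa^2\bigr).
\]
So Theorem~\ref{thm:general}, with a Euclidean target and $M=30\sqrt p$, gives a map $G_\kappa$ with $\lip{G_\kappa}\le M\kappa^{q/2-1}$ and $\|G_\kappa(x_j)-g_j\|_2\le2\kappa^{q/2}$.

For $m\in\mathbb Z$, let $\kappa_m=M2^m$ and $H_m=\pi\circ G_{\kappa_m}$. On the ball of radius $2^{m+2}$ about $x_j$, the map $G_{\kappa_m}$ stays within $6\kappa_m^{q/2}$ of $g_j$. By \eqref{eq:pi}, on this ball $H_m$ is $O(M)$-Lipschitz and $\|H_m-y_j\|_q=O(M2^m)$. Define $F(x_j)=y_j$, and for all other $x$ put
\[
F(x)=\sum_m\chi_m(x)H_m(x),\qquad\chi_m(x)=\max\bigl(0,\,1-|\log_2d(x)-m|\bigr).
\]

Let $x$ lie outside the sample, with nearest sample point $x_j$. Near $x$, only the indices with $|m-\log_2d(x)|\le1$ occur. The corresponding $\chi_m$ sum to $1$ and are $O(2^{-m})$-Lipschitz there. Hence $F-y_j=\sum_m\chi_m(H_m-y_j)$ is $O(M)$-Lipschitz near $x$, and $\|F(x)-y_j\|_q=O(Md(x))$. The second bound makes $F$ continuous at the sample. Restricting to line segments then shows that $\lip F=O(M)$.

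To evaluate $F(x)$, evaluate the at most two relevant maps $G_{\kappa_m}$ with precision $\delta'\le\frac12$. Each error is at most $3\delta'\kappa_m^{q/2}$. By \eqref{eq:pi}, the error in $F(x)$ is $O(\delta'Md(x))$. It remains to take $\delta'$ to be a small constant multiple of $\delta/M$.
\end{proof}

\subsection{Smoothing}\label{sec:smooth}

\paragraph{Problem statement.}
The labels are now arbitrary. Given $L$, we want a globally Lipschitz hypothesis that fits the sample as well as the best $L$-Lipschitz map.

\begin{corollary}\label{cor:reg}
Let $X$ be $\ell_p^a$ or $\Sch_p^d$, and let $Y$ and the loss factor $M$ be as in one of Theorems~\ref{thm:main}--\ref{thm:l1}. Given $L,\zeta>0$, one can compute labels that define a hypothesis $F:X\to Y$ with
\[
\lip F\le ML,\qquad\hat R_n(F)\le\inf_{\lip g\le L}\hat R_n(g)+\zeta .
\]
The training time is polynomial in $n$, the dimensions, and the logarithm of
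\[
2+1/\zeta+\max_i\|y_i\|+\max_{i\ne j}\,(L\|x_i-x_j\|)^{-1}.
\]
The hypothesis is evaluated in the time stated in that theorem.
\end{corollary}

\begin{proof}
Minimize $\frac1n\sum_i\|\tilde y_i-y_i\|$ subject to $\|\tilde y_i-\tilde y_j\|\le L\|x_i-x_j\|$ for all $i,j$. Every $L$-Lipschitz map gives a feasible point of this convex program. Comparison with $\tilde y=0$ shows that a minimizer has $\|\tilde y_i\|\le(n+1)\max_j\|y_j\|$. Every $\tilde y$ with $\max_i\|\tilde y_i\|\le\frac L2\min_{i\ne j}\|x_i-x_j\|$ is feasible. So Theorem~\ref{thm:convex}(b) finds a feasible $\zeta$-optimal point in the stated time. Extend it with $\kappa=0$.
\end{proof}

Since $F$ is Lipschitz on all of $X$, any uniform deviation bound for $ML$-Lipschitz maps applies to it.

\section{Discussion and conclusions}

For every pair $1<p,q<\infty$ for which Lipschitz maps from $\ell_p$ to $\ell_q$ extend with a dimension-free loss, such an extension can be evaluated to fixed precision in nearly linear time. Polynomial time suffices for Schatten sources with fixed $p\ge2$, for all $2$-convex targets, and for $\ell_1$. These are theoretical guarantees. The exponents in the precision parameters are large, and we report no experiments.

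Proposition~\ref{prop:formula} applies to every $2$-smooth source, with the family of ordinary points $\rho=\|\cdot-z\|$. Its efficient evaluation uses the structure of $\ell_p$ and $\Sch_p$. We do not know whether polynomial time is possible for an arbitrary $2$-smooth norm given by an oracle. We also leave open whether the dependence on $1/\delta$ can be made logarithmic.

\appendix

\section{Results from convex optimization}\label{sec:tools}

\begin{theorem}[{\cite[Theorem 2.2]{CBL}}]\label{thm:hedge}
Suppose that there are at most $n$ experts, with losses in an interval of length $W$. Exponential weights with rate $\sqrt{8(\ln n)/T}/W$ has regret at most $W\sqrt{T(\ln n)/2}$ after $T$ rounds.
\end{theorem}

The next bound is also standard \cite{SST}; we include the short proof.

\begin{theorem}\label{thm:online}
Let $1<s<\infty$. Put $(r,c)=(s,1)$ if $s\ge2$, and $(r,c)=(2,s-1)$ otherwise. Consider convex losses on an $\ell_s$ ball of radius $D$, with subgradients of dual norm at most $G$. There is a deterministic online algorithm with regret at most $3c^{-1/r}GDT^{1-1/r}$ after $T$ rounds. Each round uses one subgradient and time linear in the dimension.
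\end{theorem}

\begin{proof}
Center the ball at $0$. Let $g_t$ be the subgradient in round $t$. Play the minimizer $u_t$ over the ball of $\theta\|u\|^r+\langle g_1+\dots+g_{t-1},u\rangle$. It is an explicit multiple of the vector norming the sum of the subgradients.

By Clarkson's inequality and \cite{BCL},
\[
\Bigl\|\frac{u+v}2\Bigr\|^r+c\Bigl\|\frac{u-v}2\Bigr\|^r\le\frac{\|u\|^r+\|v\|^r}2 .
\]
Comparing each of $u_t,u_{t+1}$ with their midpoint gives $4c\theta\|(u_t-u_{t+1})/2\|^r\le G\|u_t-u_{t+1}\|$. By induction on $T$, $\sum_t\langle g_t,u_{t+1}\rangle\le\theta\|u\|^r+\sum_t\langle g_t,u\rangle$ for every $u$ in the ball. So the regret is at most $\theta D^r+2TG(G/c\theta)^{1/(r-1)}$. Take $\theta=c^{-1/r}GD^{1-r}T^{1-1/r}$.
\end{proof}

\begin{theorem}\label{thm:convex}
Let $\Psi$ be a continuous concave function on a compact convex set $\cK\subset\R^D$.
\begin{enumerate}
\item[(a)] \textup{(Frank--Wolfe \cite{Jaggi}.)} Suppose that $\Psi$ is $C^2$, and that its second derivative along every segment in $\cK$, parametrized by $[0,1]$, is at least $-C$. Then $j$ steps give error at most $2C/(j+2)$. Each step computes one gradient and maximizes one linear function over $\cK$.
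\item[(b)] \textup{(Ellipsoid method \cite[Section 2.2]{Bubeck}.)} Suppose that $|\Psi|\le W$, and that $\cK$ contains a ball of radius $r_1$ and lies in a known ball of radius $r_2$. Then a point of $\cK$ with error at most $\gamma$ is found in $O(D^2\log(2+Wr_2/\gamma r_1))$ steps. Each step takes $O(D^2)$ operations and one oracle call. The call returns the value and a supergradient at an interior point, or a separating hyperplane at any other point.
\end{enumerate}
\end{theorem}

\section{Approximate oracles}\label{sec:oracle}

We prove Lemma~\ref{lem:oracle}. In both families, $\rho=P^{1/p}$, where $P\ge0$ is $C^2$ and satisfies
\begin{equation}\label{eq:hess}
D^2P(u)[h,h]\le p(p-1)P(u)^{1-2/p}\|h\|^2 .
\end{equation}
This implies that $\rho^2$ is $\sqrt{p-1}$-smooth. Indeed, for $c>0$ the second derivative of $(P+c)^{2/p}$ in direction $h$ is at most $\frac2p(P+c)^{2/p-1}D^2P[h,h]\le2(p-1)\|h\|^2$, and we may let $c\to0$.

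\paragraph{Reduction to concave maximization.}
In both families, $P(u)$ is an affine function of a parameter. We will restrict the parameter to a compact convex set $\cK$ that contains the parameter of $\|\cdot\|$. Let $\theta=1/\lceil56B^2/\gamma\rceil$. For each $\tau\in\{\theta B,2\theta B,\dots,B\}$, solve the concave problem
\begin{equation}\label{eq:concave}
\text{maximize }\ \Psi=\sum_iw_iP(u_i)^{2/p}\quad\text{over}\quad\cK_\tau=\cK\cap\{P(0)\le\tau^p\}
\end{equation}
to within $\gamma/2$. Return the solution with the largest $\Gamma$.

Let $\rho'$ have its parameter in $\cK$, with $\rho'(0)\le B$. The least grid value $\tau\ge\rho'(0)$ satisfies $\lambda\tau^2\le\lambda\rho'(0)^2+4\theta B^2$. So the returned $\rho$ satisfies
\begin{equation}\label{eq:grid}
\Gamma(\rho)\ge\Gamma(\rho')-\gamma/2-4\theta B^2 .
\end{equation}
Since $P(0)$ vanishes at the parameter of $\|\cdot\|$, the set $\cK_\tau$ contains a homothetic copy of $\cK$ with ratio $\min(1,\tau^p/\max_\cK P(0))$. This supplies an inner ball for the ellipsoid method whenever $\cK$ has one.

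\subsection{Random vectors}

For finitely supported probability measures $\nu_1,\dots,\nu_a$ on $\R$, let
\[
P(u)=\sum_{k=1}^a\int|u_k-s|^p\,d\nu_k(s),\qquad\rho=P^{1/p}.
\]
Then $\rho(u)$ is the distance in $L_p(\ell_p^a)$ from the constant $u$ to a random vector with marginals $\nu_k$. So $\rho$ is a virtual point. The family contains $\|\cdot\|$ and is closed under translations and dilations. We have $D^2P(u)[h,h]=p(p-1)\sum_kh_k^2\int|u_k-s|^{p-2}d\nu_k$, so H\"older's inequality gives \eqref{eq:hess}. Hence the family is $\sqrt{p-1}$-admissible.

Put $H=B/\theta$. Let $\Lambda$ consist of $0$ and the numbers $\pm H(1-\theta)^j$ for $0\le j\le J$, where $J$ is least with $H(1-\theta)^J\le\theta/a$. Then $|\Lambda|=\poly(B/\gamma)\log(2a)$. Let $\cK$ be the set of tuples $(\nu_k)$ supported on $\Lambda$, which is a product of simplices.

\begin{lemma}\label{lem:disc}
For every $\rho$ in the family with $\rho(0)\le B$, there is $\rho'$ with parameter in $\cK$ such that $\rho'(0)\le\rho(0)$, and $\rho'(u)\ge\rho(u)-6\theta B$ whenever $\|u\|\le B$.
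\end{lemma}

\begin{proof}
We first remove the tails. Let $t_k=\nu_k(\{|s|>H\})$ and $m_k=H^{-p}\int_{|s|>H}|s|^pd\nu_k$. Then $t_k\le m_k\le\theta^p\le\theta$. Replace $\nu_k$ by the sum of $\frac{1-m_k}{1-t_k}\nu_k|_{[-H,H]}$ and a mass $m_k$ at $H$. This does not increase $P(0)$.

Let $\|u\|\le B=\theta H$. The old tail contributed at most $(1+\theta)^pm_kH^p$ to $P(u)$, and the new mass contributes at least $(1-\theta)^pm_kH^p$. The remaining contribution is multiplied by at least $1-\theta$. So $\rho(u)$ is multiplied by at least $1-2\theta$. As $\rho(u)\le2B$, it decreases by at most $4\theta B$.

Next round every support point $s$ toward zero to $\Lambda$. This does not increase $P(0)$, and it moves $s$ by at most $\theta|s|+\theta/a$. By Minkowski's inequality, $\rho(u)$ changes by at most $\theta B+\theta\le2\theta B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}(a)]
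By Lemma~\ref{lem:disc}, restricting to $\cK$ lowers the optimum of Problem~\ref{prob:oracle} by at most $24\theta B^2$. With \eqref{eq:grid}, the total error is at most $\gamma/2+28\theta B^2\le\gamma$. It remains to solve \eqref{eq:concave}. The value and gradient of $\Psi$ cost $O(na|\Lambda|)$.

For the second runtime bound, use Theorem~\ref{thm:convex}(b) in the affine hull of $\cK$. Since $P(0)\le aH^p$ on $\cK$, the number of steps is $\poly(a,p,B/\gamma)$.

For the first bound, replace $P(u_i)$ by $P(u_i)+c$ with $c=(\gamma/4)^{p/2}$. This changes $\Psi$ by at most $\gamma/4$. On $\cK_\tau$ we have $0\le P(u_i)\le(2B)^p$. So Theorem~\ref{thm:convex}(a) applies with $C=(2B)^{2p}c^{-2}$, and $(B/\gamma)^{O(p)}$ steps give error $\gamma/4$. Maximizing a linear function over $\cK_\tau$ is the linear relaxation of a multiple-choice knapsack problem with $a|\Lambda|$ items. It is solved greedily in time $O(a|\Lambda|\log(a|\Lambda|))$ \cite{SZ}.
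\end{proof}

\subsection{Pseudo-expectations}

We use the moment relaxation of \cite{Las}. Let $p=2k$, and let $z$ be a symmetric $m\times m$ matrix of variables. A \emph{pseudo-expectation} is a linear functional $\pE$ on the polynomials in $z$ of degree at most $p$, such that $\pE1=1$ and $\pE g^2\ge0$ whenever $\deg g\le k$. It obeys the Cauchy--Schwarz inequality for polynomials of degree at most $k$. Put
\[
P(u)=\pE\tr(u-z)^p=\pE\|(u-z)^k\|_{\Sch_2}^2\ge0,\qquad\rho=P^{1/p}.
\]
Evaluation at $z=0$ gives $\rho=\|\cdot\|$. Affine substitutions in $z$ show that the family is closed under translations and dilations. We will use the fact that every nonnegative form in two variables is a sum of squares of forms.

\begin{lemma}
This family is $\sqrt{p-1}$-admissible.
\end{lemma}

\begin{proof}
Let $U,W$ be symmetric matrices whose entries are affine in $z$. Let $\mathsf L$ and $\mathsf R$ be left and right multiplication by $U$. These operators commute and are self-adjoint for the Frobenius inner product. If $g=\sum_lg_l^2$ is a nonnegative binary form of degree $p-2$, then
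\begin{equation}\label{eq:sos}
\pE\langle W,g(\mathsf L,\mathsf R)W\rangle=\sum_l\pE\|g_l(\mathsf L,\mathsf R)W\|_{\Sch_2}^2\ge0 .
\end{equation}
The second derivative of $\tr(U+tW)^p$ at $t=0$ is $p\langle W,g_*(\mathsf L,\mathsf R)W\rangle$, where
\[
g_*(s_1,s_2)=\sum_{j=0}^{p-2}s_1^js_2^{p-2-j}=(p-1)\int_0^1\bigl(ts_1+(1-t)s_2\bigr)^{p-2}dt .
\]
The integral shows that $0\le g_*\le\frac{p-1}2(s_1^{p-2}+s_2^{p-2})$.

By the lower bound and \eqref{eq:sos}, the form $Q(u,s)=\pE\tr(u-sz)^p$ is convex in $(u,s)$. It is also nonnegative, even and homogeneous of degree $p$, so $Q^{1/p}$ is a seminorm. Since $Q(u,0)^{1/p}=\|u\|$ and $Q(u,1)^{1/p}=\rho(u)$, the function $\rho$ is a virtual point.

By the upper bound and \eqref{eq:sos}, with $U=u-z$ and $W=h$,
\[
D^2P(u)[h,h]\le p(p-1)\,\pE\tr(U^{p-2}h^2).
\]
Let $e_i$ be an orthonormal eigenbasis of $h$, with eigenvalues $h_i$. Put $c_{i,j}=\pE\|U^je_i\|_2^2$ for $0\le j\le k$. Then $c_{i,0}=1$, and for $0<j<k$,
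\[
c_{i,j}=\pE\langle U^{j-1}e_i,U^{j+1}e_i\rangle\le\sqrt{c_{i,j-1}\,c_{i,j+1}} .
\]
This log-convexity gives $c_{i,k-1}\le c_{i,k}^{1-2/p}$. Since $\sum_ic_{i,k}=P(u)$, H\"older's inequality yields
\[
\pE\tr(U^{p-2}h^2)=\sum_ih_i^2c_{i,k-1}\le\|h\|^2P(u)^{1-2/p}.
\]
This proves \eqref{eq:hess}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}(b)]
As linear coordinates on symmetric matrices, use $\zeta_e=e^\top ze$, where $e$ ranges over the standard basis vectors and the normalized sums of two distinct ones. A pseudo-expectation is specified by its $m^{O(p)}$ moments in these coordinates. We show that $\rho(0)\le B$ forces every moment to be at most $B^p$ in absolute value.

The binary form $s_1^p-ps_1s_2^{p-1}+(p-1)s_2^p$ is nonnegative, hence a sum of squares. Substitute $s_1=z$ and $s_2=\zeta_eI$, and evaluate the resulting quadratic form at $e$. This shows that $e^\top z^pe-\zeta_e^p$ is a sum of squares. Completing $e$ to an orthonormal basis shows that $\tr z^p-e^\top z^pe$ is one too. So $\pE\zeta_e^p\le P(0)\le B^p$.

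Adjoin the constant variable $\zeta_0=1$. Among the monomials $g$ of degree exactly $k$ that maximize $\pE g^2$, choose one whose exponent vector has the largest Euclidean norm. Suppose that $g$ involves two different variables. Moving one unit of exponent between them, in either direction, gives monomials $g',g''$ with $g^2=g'g''$. By Cauchy--Schwarz both are maximizers, and one of them has a longer exponent vector, a contradiction. So $g$ is a pure power, and $\pE g^2\le B^p$. One more application of Cauchy--Schwarz bounds all moments by $B^p$. (A bound of this kind appears in \cite{LasN}.)

Let $\cK$ be the set of pseudo-expectations whose moments are at most $2(B+p)^p$ in absolute value. It contains every competitor in Problem~\ref{prob:oracle}, so \eqref{eq:grid} gives the required accuracy. Separation from $\cK$ reduces to a Cholesky factorization of the moment matrix.

For an inner ball, let the $\zeta_e$ be independent and uniform on $\{0,\dots,k\}$. No nonzero polynomial of degree at most $k$ vanishes on this grid, so the moment matrix is positive definite. Its entries are multiples of $(k+1)^{-p}$ and are at most $k^p$. Hence its least eigenvalue is at least $2^{-m^{O(p)}}$, and $\cK$ contains a ball of radius $2^{-m^{O(p)}}$. Theorem~\ref{thm:convex}(b) now solves \eqref{eq:concave} in time $n\,m^{O(p)}\poly(B/\gamma)$.
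\end{proof}

\end{document}
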